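# The Optimal Size of a Harmonic Dictionary for Locating a Multidimensional Mode in Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multigrid methods for multidimensional ($R$-D) harmonic retrieval start by correlating the data with undamped atoms. We determine how few atoms can suffice. Consider one mode on an $n\times\cdots\times n$ array, with $R$ fixed and damping factors in $[-1/n,0]$, in white Gaussian noise at per-sample SNR $1/s$. The correlations may be processed arbitrarily in exact arithmetic. Put $s_*=s\log(2+s)$ and
$$\Psi(g)=1+\sqrt n\,g^{1/(2R)}+\sqrt{ng}+g .$$
For large $n$ and $s_*$ at most a small multiple of $n^R$, the smallest fixed dictionary that locates the frequencies to constant accuracy has $\Theta(\Psi(s_*))$ atoms. Every adaptive refinement scheme needs $\Omega(\Psi(s))$ atoms, and this is attained when $R=1$ or $s=O(1)$. At 0 dB the answer is $\Theta(\sqrt n)$ in every dimension, whereas product grids need $\Omega(n^{R/2})$ atoms. The lower bounds follow from a sharp leakage inequality for vector-valued exponentials that requires no frequency separation.

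## I. Introduction

Sparse methods estimate modes by correlating the data with a dictionary, so the size of the dictionary is a basic measure of their cost. Sahnoun, Djermoune, Brie and Comon [1] reduce this cost by refining a coarse grid, building on [2]. They first find the frequency with harmonic (undamped) atoms, and only then introduce damping. Their Theorem 1 proves convergence for a noiseless tone of length $n$, provided the initial mesh is below a threshold of order $1/n$. This takes order $n$ atoms. They remark that the condition is not necessary and that richer refinement may relax it.

How far it can be relaxed depends on the noise, since two Fourier samples can determine a noiseless frequency [3]. Grid selection rules are given in [4], [5], and wideband atoms are used in [6] to shrink the initial dictionary. Fisher information and identifiability under arbitrary linear compression are studied in [7]. To our knowledge, no earlier result determines the necessary number of harmonic atoms at a given SNR.

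The difficulty is that all correlations share the same noise. Differences of nearly equal atoms can therefore reveal much more than the individual atoms do, and a lower bound must control the whole span.

The closest results on such spans concern sums of $N$ exponentials with arbitrary real frequencies. They include the endpoint inequalities of Kós, Denisov and Erdélyi (see [8]) and Zhang's extrapolation bound [9]. A single such sum can also be approximated by a signal whose spectrum has measure about $N^2/n$ [10]. Here we need a bound at typical frequencies that remains useful for $N\gg\sqrt n$ and holds for vector-valued signals.

The contributions are as follows.

1. We prove that the span of $N$ undamped exponentials of length $n$, with arbitrary vector amplitudes, has spectral density $O(N^2/n)$ at most frequencies (Theorem 1). Counting dimensions gives only $O(N)$.
2. We deduce lower bounds for all fixed and adaptive harmonic dictionaries (Theorem 2).
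3. For a single mode with damping factors in $[-1/n,0]$, we construct fixed dictionaries of the optimal size (Theorem 3). Their atoms lie on curves in the frequency torus. For $R=1$ we also attain the adaptive bound (Theorem 4).

For large $n$, the optimal size has three regimes.

| Noise level | Order of the smallest fixed dictionary |
|---|---|
| $s_*\le1$ | $1+\sqrt n\,s_*^{1/(2R)}$ |
| $1\le s_*\le n$ | $\sqrt{ns_*}$ |
| $s_*\ge n$ | $s_*$ |

The table applies while $s_*$ is at most a small multiple of $n^R$. Beyond a large multiple of $n^R$, even the full data do not suffice.

We count correlations, not arithmetic operations. Our estimators combine correlations with weights that may be very large, so the upper bounds assume exact arithmetic.

Section II states the problem. Section III bounds the energy captured by a dictionary, and Section IV derives the lower bounds. Sections V and VI give the constructions. Section VII compares them with grid dictionaries, and Section VIII concludes.

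## II. Notation and Problem Statement

### A. Notation

The dimension $R\ge1$ is fixed, and $M=n^R$. The positive constants $C,\kappa$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $R$. We assume that $n$ is large in terms of $R$. The unit circle is $\mathbb T$. Frequencies and distances between them are taken modulo 1.

A tensor $Y$ indexed by $m\in\{0,\dots,n-1\}^R$ has Frobenius norm $\|Y\|$. We identify it with the polynomial
$$Y(z)=\sum_m y(m)z_1^{m_1}\cdots z_R^{m_R}.$$
The mode $A_a$ is the tensor with entries $\prod_r a_r^{m_r}$.

### B. Problem Formulation

The data are
$$\widetilde Y=cA_a+E,\qquad a_r=e^{\alpha_r+2\pi i\nu_r},\qquad -1/n\le\alpha_r\le0, \tag{1}$$
where $E$ has independent circular complex Gaussian entries of variance $\sigma^2$. We treat $|c|$ and $\sigma$ as known and put $s=\sigma^2/|c|^2$. The quantities $s_*$ and $\Psi$ are as in the abstract.

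The correlation of the data with the atom $A_{\bar z}$ is $\widetilde Y(z)$. The atom is *harmonic* if $z\in\mathbb T^R$. An estimator sees the data only through $N$ such correlations, and may be randomized. Its dictionary is *fixed* if it is chosen independently of the data. It is *adaptive* if each atom may depend on the earlier correlations.

An estimator *locates the mode* if, for every $a$ in (1) and every phase of $c$,
$$\Pr\Big\{\max_r|\hat\nu_r-\nu_r|\le\tfrac18\Big\}\ge\tfrac9{10}.$$
Let $N_{\rm fix}$ and $N_{\rm ad}$ be the least numbers of harmonic atoms that allow this. Finer accuracy is treated in Section VI.

Let $P$ be the orthogonal projector onto the span of a dictionary. The *gain* of the dictionary is
$$G(\nu)=\|PA_a\|^2,\qquad a_r=e^{2\pi i\nu_r}.$$

## III. Energy Captured by a Harmonic Dictionary

### A. Multiple Measurement Vectors

As in [1], we view an unfolded tensor as a vector-valued 1-D signal. For $f:\{0,\dots,n-1\}\to\mathbb C^D$, put $\hat f(z)=\sum_m f(m)z^m$.

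**Theorem 1.** *Let $V$ be spanned by $N$ signals $m\mapsto\zeta_j^m b_j$, with arbitrary $\zeta_j\in\mathbb T$ and $b_j\in\mathbb C^D$. Let $(f_k)$ be an orthonormal basis of $V$, and put $G_V(x)=\sum_k\|\hat f_k(e^{2\pi ix})\|^2$. Then, for every $g>0$,*
$$\big|\{x\in[0,1):G_V(x)>g\}\big|\le \frac{CN}{\sqrt{ng}},$$
*where $C$ is an absolute constant.*

*Proof.* See Appendix A. ∎

### B. $R$-D Dictionaries

**Corollary 1.** *For any $N$ harmonic atoms, outside a set of frequencies of measure at most $1/10$,*
$$G(\nu)\lesssim\min\{(N^2/n)^R,\ N^2/n,\ N\}. \tag{2}$$

*Proof.* We allow an exceptional set of measure $1/30$ for each term.

Let $V_r$ be the span of the $r$th factors of the atoms. The span $V$ of the dictionary lies in $V_1\otimes\cdots\otimes V_R$, so $G(\nu)\le\prod_rG_{V_r}(-\nu_r)$. Theorem 1 with $D=1$ gives the first term.

Next, unfold along the first dimension, so that $D=n^{R-1}$. Parseval's identity gives
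$$\int G(\nu)\,d\nu_2\cdots d\nu_R=G_V(-\nu_1).$$
Theorem 1 in $\nu_1$, followed by Markov's inequality in the other variables, gives the second term.

The third term follows from $\int G=\dim V\le N$. ∎

## IV. Lower Bounds on the Dictionary Size

The following lemma uses standard change-of-measure and second-moment arguments [11]. Its atoms may be arbitrary tensors.

**Lemma 1.** *Suppose that an estimator locates the mode, and that every dictionary it can produce satisfies $G\le g$ outside a set of measure at most $1/10$. Then $g\ge s/2$. If the dictionary is fixed, then $g\gtrsim s_*$.*

*Proof.* We use only undamped modes. Let $\Pr_0$ and $\mathbb E_0$ refer to pure noise.

Orthonormalize the atoms as they are chosen. Given the past, each new coordinate of the noise is Gaussian with mean zero and variance $\sigma^2$. The likelihood ratios of the observations under the signals $\pm cA_a$ are therefore
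$$Z_\pm(\nu)=\exp\Big(\pm2\sigma^{-2}\operatorname{Re}\langle P\widetilde Y,cA_a\rangle-G(\nu)/s\Big).$$
In particular, $\mathbb E_0Z_\pm=1$ and $Z_+Z_-=e^{-2G/s}$.

Let $B_\nu$ be the event that $G(\nu)\le g$ and $|\hat\nu_1-\nu_1|>1/8$. By Cauchy–Schwarz,
$$e^{-g/s}\Pr\nolimits_0(B_\nu)\le\mathbb E_0\big[\sqrt{Z_+Z_-}\,1_{B_\nu}\big]\le\big(\mathbb E_0[Z_+1_{B_\nu}]\big)^{1/2}\le10^{-1/2}.$$
The average of $\Pr_0(B_\nu)$ over $\nu$ is at least $1-\frac1{10}-\frac14$. Hence $e^{g/s}\ge2$, which proves the first claim. It also proves the second claim when $s$ is bounded.

Now let the dictionary be fixed, and condition on any randomization. Suppose that $s$ is large and $g\le\frac14s\log s$. Divide the circle into eight equal arcs $I_j$, and put
$$\Omega_j=\{\nu:\nu_1\in I_j,\ G(\nu)\le g\},\qquad W_j=\int_{\Omega_j}\frac{Z_++Z_-}2\,d\nu .$$
The kernel $H(\nu,\nu')=\langle PA_a,A_{a'}\rangle$ satisfies $|H|\le g$ on $\Omega_j^2$, and $\int|H|^2d\nu'=G(\nu)$. Since $\cosh x-1\le x^2e^{|x|}/2$,
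$$\operatorname{Var}_0W_j=\iint_{\Omega_j^2}\Big(\cosh\frac{2\operatorname{Re}H}s-1\Big)\le\frac{2g}{s^2}e^{2g/s}\le\frac{\log s}{2\sqrt s}=:\delta^2 .$$
Also $\mathbb E_0W_j\le1/8$.

Success for $\nu_1\in I_j$ requires the event $B_j=\{\operatorname{dist}(\hat\nu_1,I_j)\le1/8\}$. At most four of these events hold at once. The success probability, averaged over $\nu$ and the sign, is thus at most
$$\tfrac1{10}+\sum_j\mathbb E_0[W_j1_{B_j}]\le\tfrac1{10}+\tfrac12+8\delta .$$
For large $s$ this is below $9/10$, a contradiction. ∎

**Theorem 2.** *For every $s>0$, $N_{\rm fix}\gtrsim\Psi(s_*)$ and $N_{\rm ad}\gtrsim\Psi(s)$.*

*Proof.* By Lemma 1, each term of the minimum in (2) must be $\gtrsim s_*$ in the fixed case and $\gtrsim s$ in the adaptive case. Solve these three inequalities for $N$, and use $N\ge1$. ∎

Since $G\le M$ always holds, Lemma 1 also shows that no estimator locates the mode unless $s_*\lesssim M$.

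## V. Harmonic Dictionary Design

A *probe* is a linear combination $\Lambda(Y)$ of the correlations provided by a dictionary. Its norm is its norm as a linear functional, and its *response* is $|\Lambda(A_a)|$. We construct probes that imitate damped atoms and individual samples.

### A. From Harmonic Atoms to Damped Atoms

Define
$$\varphi(\tau)=\exp\Big(-\frac1{2\pi}\int_{\pi/4}^{7\pi/4}\frac{e^{i\theta}+\tau}{e^{i\theta}-\tau}\,d\theta\Big).$$
This function maps the open unit disc into itself and is also analytic for $|\tau-1|\le1/2$. It has modulus one on $\mathbb T$ near $1$, and $\varphi(1)=1$. On the left half of the disc, $|\varphi|\le e^{-1/2}$, because the arc of integration has harmonic measure at least $1/2$ there.

We use the curves
$$\gamma(\tau)=(b_1\tau,\ b_2\psi(\tau),\dots,b_R\psi(\tau)),\qquad b\in\mathbb T^R,$$
where $\psi$ is either $\varphi$ or the identity.

**Lemma 2.** *There is a constant $K=K(R)$ with the following property. Let $k$ be an integer with $K\le k\le n$, let $|\tau_0|<1$, and put $z=\gamma(\tau_0)$. Assume that*
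$$p:=\frac{1-|\tau_0|^2}{|1-\tau_0|^2}\ge\frac{Kn}{k^2},\qquad 1-|z_r|\ge\frac Kn\quad\text{for all }r.$$
*Then the $k$ harmonic atoms at the points $\gamma(e^{ij/(Kn)})$, $j=1,\dots,k$, provide a probe $\Lambda$ such that, for every mode in (1),*
$$\tfrac12\le|\Lambda(A_a)|\prod_r|1-a_rz_r|\le2,\qquad \|\Lambda\|\le2\prod_r(1-|z_r|)^{-1/2}. \tag{3}$$

*Proof.* See Appendix B. ∎

For $R=1$, the scale $k^2/n$ is classical in polynomial approximation [12], [13]. Approximating evanescent waves by propagating ones, at the price of large weights, is also known for the Helmholtz equation [14].

### B. From Harmonic Atoms to Samples

**Lemma 3.** *Let $1\le q<R$ and $1\le d\le n$. Consider the corner block with $q$ sides of length $n$, one side of length $d$, and remaining sides of length $1$. Its $S=n^qd$ sample functionals can be approximated arbitrarily well by probes from $(R+1)S$ harmonic atoms.*

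*Proof.* For $\varepsilon>0$, the function
$$\chi(x)=\frac{x+i\varepsilon(1+x^2)}{x-i\varepsilon(1+x^2)}$$
maps $\mathbb T$ into $\mathbb T$. For each $(q-1)$-tuple $\omega$ of $n$th roots of unity, put
$$F_\omega(w)=Y\big(\omega,\ \chi(w^d),\ w,\ w^d,\dots,w^d\big).$$
Multiplying by $(w^d-i\varepsilon(1+w^{2d}))^{n-1}$ gives a polynomial of degree less than $(R+1)dn$. Thus $(R+1)dn$ points of $\mathbb T$ determine $F_\omega$ linearly. This uses $(R+1)S$ atoms in all.

Fix $v\ne\pm1$. The equation $\chi(x)=v$ reads
$$x=i\varepsilon\,\frac{v+1}{v-1}(1+x^2).$$
It has a nonzero solution $x_\varepsilon$ that tends to $0$ with $\varepsilon$. For $0\le m<d$, the probe
$$\frac1d\sum_{w^d=x_\varepsilon}w^{-m}F_\omega(w)$$
therefore tends to the coefficient of $u^m$ in $Y(\omega,v,u,0,\dots,0)$. Interpolation over $\omega$ and $n$ fixed values of $v$ recovers the samples of the block. ∎

### C. Optimal Initial Dictionaries

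A *scan* selects, among $J$ probes, one that maximizes $|\Lambda(\widetilde Y)|$. Let the norms be at most $W$, and let $\Lambda_{\max}$ be the largest response. By a union bound, all noise terms are at most $|c|\Lambda_{\max}/4$ except with probability at most
$$J\exp\big(-\Lambda_{\max}^2/(16sW^2)\big). \tag{4}$$
We then call the scan successful, and the selected probe has response at least $\Lambda_{\max}/2$.

A probe associated with a point $z$ gives the estimate $\hat\nu_r=-\arg(z_r)/2\pi$. Its error is at most $|1-a_rz_r|/2$.

*Grid probes.* Let $Q$ be a positive integer and $Q\le L\le n/K$. Apply Lemma 2 with $\psi$ the identity, $\tau_0=1-1/L$, and $b$ any tuple of $Q$th roots of unity. Since $p\ge L$, each probe costs $\lceil\sqrt{Kn/L}\rceil$ atoms. At the grid point nearest to the mode,
$$|1-a_rz_r|\le1/n+1/L+\pi/Q\le6/Q .$$
Scan any product subset of the grid that contains this point. By (3), a successful scan minimizes $\prod_r|1-a_rz_r|$ within a factor $8$. Each factor is then within a factor $8$ of its own minimum. Hence
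$$\max_r|\hat\nu_r-\nu_r|\le\frac{24}Q,\qquad \frac{\Lambda_{\max}^2}{W^2}\ge\frac{(Q/6)^{2R}}{16L^R}. \tag{5}$$

**Theorem 3.** *For a sufficiently small $\kappa=\kappa(R)$, the following hold.*

*(a) For $0<g\le\kappa M$, some harmonic dictionary of size $O(\Psi(g))$ has $G(\nu)\ge g$ at every frequency.*

*(b) If $s_*\le\kappa M$, then $N_{\rm fix}\asymp\Psi(s_*)$.*

*Proof.* For each $g$ we construct at most $R$ scans, using $O(\Psi(g))$ atoms. Each has $J\lesssim1+g$ and $\Lambda_{\max}^2/W^2\ge g$. When they succeed, every frequency error is at most $1/8$.

*Case 1: $g\le200^{-R}$.* Use grid probes with $Q=200$ and $L=\min\{g^{-1/R},n/K\}$. The required properties follow from (5). The cost is $O(1+\sqrt n\,g^{1/(2R)})$ atoms.

*Case 2: $200^{-R}<g\le\kappa_1n$.* Put $l=\lceil C_1g\rceil$, with $C_1$ large. Then choose $\kappa_1$ small enough that $l\le n/(4K)$.

Take the two curves with $\psi=\varphi$ and $b=(\pm1,1,\dots,1)$. Place $k=\lceil2\sqrt{Knl}\rceil$ atoms on each, as in Lemma 2. For each $l$th root of unity $\omega$, one of the curves reaches $z_1=(1-1/l)\omega$ at a parameter with $\operatorname{Re}\tau_0\le0$. There $p\ge1/(4l)$, and $|z_r|\le e^{-1/2}$ for $r\ge2$.

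The same $2k$ atoms therefore provide $l$ probes, with norms $O(\sqrt l)$ and responses $\asymp|1-a_1z_1|^{-1}$. Thus $\Lambda_{\max}\gtrsim l$ and $\Lambda_{\max}^2/W^2\gtrsim l$. A successful scan estimates $\nu_1$ within $O(1/l)$. For large $C_1$, these are the required properties. Repeating the construction for each dimension costs $O(\sqrt{ng})$ atoms.

*Case 3: $g>\kappa_1n$.* For small $\kappa$ this case occurs only when $R\ge2$. Choose the smallest block of Lemma 3 with $S\ge2\cdot16^Rg$. Then $S\asymp g$. Let the sides of the block be $l_r$, so that $l_1=n$. Consider the $4^RS$ functionals
$$\sum_{m\in\text{block}}y(m)z^m,\qquad z_r^{4l_r}=1 .$$
Their norms are $\sqrt S$, and their responses are at most $2S/(n|1-a_1z_1|)$. At the nearest grid point, each term of each 1-D geometric sum has real part at least $e^{-1}\cos(\pi/4)>1/4$. So $\Lambda_{\max}\ge4^{-R}S$.

It follows that $\Lambda_{\max}^2/W^2\ge2g$, and a successful scan estimates $\nu_1$ within $O(1/n)$. Replace the functionals by sufficiently close probes from Lemma 3, and repeat for each dimension. The cost is $O(g)$ atoms.

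Since $|\Lambda(A_a)|\le\|\Lambda\|\,\|PA_a\|$, part (a) follows. For (b), take $g=C_2s_*$ and decrease $\kappa$ accordingly. By (4), the failure probability is at most
$$C(1+C_2s_*)(2+s)^{-C_2/16}.$$
For large $C_2$ this is below $1/20$, uniformly in $s$. Theorem 2 gives the matching lower bound. ∎

Part (a) shows that (2) is sharp up to a constant throughout $C\le N\le M$. With $R=1$, it also shows that Theorem 1 is sharp up to a constant.

## VI. Multigrid Refinement

### A. Reaching the Main Lobe

Once the mode is located, reaching the Fourier resolution adds little to the cost.

**Corollary 2.** *If $s_*\le\kappa M$, then $O(\Psi(s_*)+\log n)$ adaptive harmonic atoms give $\max_r|\hat\nu_r-\nu_r|\lesssim1/n$ with probability at least $9/10$.*

*Proof.* Start from the estimator of Theorem 3, with $g=C_2s_*$. Case 3 already has this accuracy. In the other cases the error is at most $24/Q_0$, for some integer $Q_0\asymp1+g$.

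At level $\ell\ge1$, use grid probes with
$$Q_\ell=2^\ell Q_0,\qquad L_\ell=\min\{n/K,\ Q_\ell\max(1,g^{-1/R})\},$$
and continue while $Q_\ell\le n/K$. Scan the grid points within $49/Q_\ell$ of the current estimate in each coordinate.

If all earlier scans succeeded, these points include the one nearest to $\nu$. They also lie in the deterministic set of $O(1)$ grid points within $97/Q_\ell$ of $\nu$. Apply the union bound to that set. By (5), the error falls to $24/Q_\ell$ except with probability $C\exp(-2^\ell g/(Cs))$. For large $C_2$, these probabilities sum to less than $1/20$.

The added cost is $O(\sum_\ell\sqrt{n/L_\ell})=O(\Psi(g)+\log n)$. ∎

### B. The Adaptive Optimum for 1-D Signals

For $R=1$, sequential pruning in the manner of [15] removes the logarithm.

**Theorem 4.** *If $R=1$ and $s_*\le\kappa n$, then $N_{\rm ad}\asymp1+\sqrt{ns}$.*

*Proof.* By Theorems 2 and 3, only the upper bound for $s>1$ remains. At level $\ell\ge0$, divide the circle into $l=2^\ell\lceil C_3s\rceil$ equal cells, nested across levels. Stop at the first level with $l\ge C_3s_*$.

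To a cell with center $\mu$, attach the probe of Lemma 2 with $\tau_0=1-1/l$ and $b_1=e^{-2\pi i\mu}$. It costs $O(\sqrt{n/l})$ atoms and has norm at most $2\sqrt l$. Its response is at least $l/12$ if the cell contains $\nu$. The response is at most $l/48$ if $|\mu-\nu|\ge48/l$, and we call such a cell far.

Test every cell of level zero. Keep a cell if $|\Lambda(\widetilde Y)|\ge|c|l/24$, and test the children of kept cells. The true cell, or any given far cell, is misclassified with probability at most $e^{-l/(Cs)}$. The expected number of kept cells at any level is therefore at most
$$97+le^{-l/(Cs)}\lesssim s .$$
Summing a geometric series, the expected cost is $O(s\sqrt{n/s})=O(\sqrt{ns})$.

For large $C_3$, with probability at least $19/20$, the true cell survives and no far cell is kept at the last level. The center of any surviving cell then has error at most $1/8$. Abort if the cost would exceed twenty times the bound on its expectation. This adds at most $1/20$ to the failure probability. ∎

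## VII. Comparison with Grid Dictionaries

*Product grids.* A product of 1-D harmonic dictionaries of sizes $N_r$ has $N=\prod_rN_r$ atoms. Its gain factorizes, so Theorem 1 gives $G\lesssim N^2/M$ outside a set of measure $1/10$. By Lemma 1, a fixed product grid needs
$$N\gtrsim\sqrt{Ms_*},$$
however its points are spaced. At 0 dB this is $n^{R/2}$, against $\sqrt n$ for the curves of Section V.

*Dimension-wise dictionaries.* The frequency step of [1] applies each 1-D atom to a whole unfolding, and so obtains $n^{R-1}$ correlations per atom. Suppose it uses $N_1$ atoms in each dimension. The projectors belonging to the $R$ unfoldings commute, so the projector onto their joint span is bounded by their sum. Theorem 1 gives $G\lesssim n^{R-2}N_1^2$ outside a set of measure $1/10$. An initial dictionary that locates the mode therefore needs
$$N_1\gtrsim n\sqrt{s_*/M}.$$
With adaptive refinement, the total number of atoms per dimension obeys the same bound with $s$ in place of $s_*$. In particular, the Fourier initial grid of [1] has the optimal order at the lowest usable SNR, where $s_*\asymp M$.

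## VIII. Conclusion

For one lightly damped mode, and in exact arithmetic, we determined the smallest fixed harmonic dictionary up to constants. The result holds in every fixed dimension, down to a constant multiple of the lowest usable SNR. Adaptive refinement can save at most a factor $O(\log(2+s))$, and its optimal cost is determined when $R=1$ or $s$ is bounded. The exact adaptive cost for $R\ge2$ and unbounded $s$ is left open.

## Appendix A: Proof of Theorem 1

The proof uses notch filters to turn the undamped exponentials into damped ones. Scalar notch filters of a common width are used in [9]. Here the filters are matrix-valued, and their widths follow the local density of the frequencies.

Write $\zeta_j=e^{-2\pi i\mu_j}$. For $0<t\le1$, let
$$p_t(x)=\frac{t}{\sin^2\pi x+t^2\cos^2\pi x}.$$
This is the Poisson kernel of radius $(1-t)/(1+t)$, and it has integral one. We use four elementary facts.

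- The product $tp_t(x)$ is nondecreasing in $t$.
- The kernel $p_t(x)$ is nondecreasing in $t$ while $t\le|\tan\pi x|$.
- We have $p_t(x)\asymp p_t(x')$ when $|x-x'|\le2t$.
- We have $p_t*p_{t'}=p_{t''}$, where $t''=(t+t')/(1+tt')$ lies between $\max(t,t')$ and $2\max(t,t')$.

**Lemma 4.** *If $\lambda\ge N$, there are widths $t_j\in(0,1]$ such that*
$$u(x):=\sum_jp_{t_j}(x-\mu_j)\le\lambda\quad\text{for all }x,\qquad \Big|\bigcup_j[\mu_j-t_j,\mu_j+t_j]\Big|\le \frac{CN}\lambda .$$

*Proof.* Start with all indices active and all widths equal to $1$. At the stage where the active widths equal $t$, call $x$ hot if the current sum exceeds $\lambda/2$ there. Freeze every active $j$ for which $\mu_j$ is within distance $t$ of a hot point. Halve the remaining active widths.

The sum starts at $N\le\lambda$. At a point that is not hot, it at most doubles. At a hot point it does not increase, by the second fact. So it never exceeds $\lambda$. The process terminates because $p_t(0)=1/t$.

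If $j$ is frozen at width $t$, some $x$ within distance $t$ of $\mu_j$ satisfies
$$\frac\lambda2<\sum_kp_{\max(t_k,t)}(x-\mu_k)\le2(p_t*u)(x).$$
By the third fact, $p_t*u\gtrsim\lambda$ on $[\mu_j-t,\mu_j+t]$. Since $\int u=N$, the weak $(1,1)$ inequality for the Poisson maximal function bounds the measure of the union. ∎

The next lemma collects two known facts, with proofs for completeness. They are the vector form of the Takenaka–Malmquist construction and Dyakonov's Bernstein inequality for model spaces [16]. The norm $\|\cdot\|_2$ refers to normalized measure on $\mathbb T$.

**Lemma 5.** *Let $w_1,\dots,w_N$ be distinct, with $0<|w_j|<1$. Let $\mathcal K$ be spanned by the functions $v_j/(1-w_jz)$, where the $v_j\in\mathbb C^D$ are unit vectors. Put*
$$U(z)=\sum_j\frac{1-|w_j|^2}{|1-w_jz|^2}.$$
*Every orthonormal basis $(e_k)$ of $\mathcal K$ satisfies $\sum_k\|e_k(z)\|^2=U(z)$ on $\mathbb T$. Moreover, $\|F'\|_2\le(\max_{\mathbb T}U)\|F\|_2$ for all $F\in\mathcal K$.*

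*Proof.* The sum does not depend on the basis. Take $e_1=\sqrt{1-|w_1|^2}\,v_1/(1-w_1z)$, and let $\Pi$ project onto $v_1$. The orthogonal complement of $e_1$ consists of those $F$ with $\Pi F(\bar w_1)=0$. The matrix
$$I-\Pi+\frac{1-w_1z}{z-\bar w_1}\,\Pi$$
is unitary on $\mathbb T$. It maps this complement onto a space of the same form with parameters $w_2,\dots,w_N$. Induction gives the first claim.

For the second claim, work with one scalar component. Let $\Theta$ be the Blaschke product with zeros $\bar w_j$, and put
$$k_z(\xi)=\frac{1-\overline{\Theta(z)}\Theta(\xi)}{1-\bar z\xi}.$$
Since $F$ is orthogonal to $\Theta H^2$ in the Hardy space $H^2$, we have $F'(z)=\langle F,\xi k_z^2\rangle$. This identity extends to $z\in\mathbb T$ by continuity. On $\mathbb T^2$, the kernel $|k_z(\xi)|^2$ is symmetric, and its integral in $\xi$ is $|\Theta'(z)|=U(z)$. Schur's test finishes the proof. ∎

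*Proof of Theorem 1.* Discard redundant signals, so that the $N$ generators are independent. Put $\lambda=n/200$. If $g\ge n$, the theorem follows from $\int G_V=N$. If $g<n$ and $N>\lambda$, it is trivial for $C\ge200$. So assume $g<n$ and $N\le\lambda$.

Take the widths of Lemma 4, and put $O_\varrho=\bigcup_j[\mu_j-\varrho t_j,\mu_j+\varrho t_j]$. We first show that
$$G_V(x_0)\le8u(x_0)\quad\text{for almost every }x_0\notin O_1. \tag{6}$$
Put $z_0=e^{2\pi ix_0}$, and exclude the finitely many points where $(\zeta_jz_0)^n=1$ for some $j$.

*Step 1: scalar filters.* With $\eta_j=\cot\pi(x_0-\mu_j)$, define
$$\beta_j(z)=\Big[1+t_j\Big(\frac{1+\zeta_jz}{1-\zeta_jz}-i\eta_j\Big)\Big]^{-1}.$$
The expression in parentheses is imaginary on $\mathbb T$ and vanishes at $z_0$. Hence
$$|\beta_j|\le1\text{ on }\mathbb T,\qquad\beta_j(z_0)=1,\qquad\beta_j(\bar\zeta_j)=0 .$$
The pole of $\beta_j$ is $1/w_j$, where $w_j=\zeta_j(1-t_j-i\eta_jt_j)/(1+t_j-i\eta_jt_j)$.

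Since $x_0\notin O_1$, we have $|\eta_j|t_j\le1$. For $z=e^{2\pi ix}$ and $\theta=\pi(x-\mu_j)$, it follows that
$$\frac{1-|w_j|^2}{|1-w_jz|^2}=\frac{t_j}{\sin^2\theta+t_j^2(\cos\theta-\eta_j\sin\theta)^2}\le3p_{t_j}(x-\mu_j).$$
Perturb the widths used in the filters slightly, so that the $w_j$ are distinct and nonzero. We still have $U(e^{2\pi ix})\le4u(x)\le4\lambda$ for all $x$.

*Step 2: a matrix filter.* Define recursively $B_j=I-\Pi_j+\beta_j\Pi_j$, where $\Pi_j$ is the orthogonal projector onto the span of
$$B_{j-1}(\bar\zeta_j)\cdots B_1(\bar\zeta_j)\,b_j .$$
The product $B=B_N\cdots B_1$ is a contraction on $\mathbb T$. It satisfies $B(z_0)=I$ and $B(\bar\zeta_j)b_j=0$ for every $j$. It is finite at infinity, and its poles are simple and lie among the $1/w_j$. The residue at $1/w_j$ has rank at most one, so its range lies in the span of a unit vector $v_j$. Let $\mathcal K$ be the corresponding space of Lemma 5.

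*Step 3: comparison of norms.* For $f(m)=\sum_jc_j\zeta_j^mb_j$, put
$$F(z)=B(z)\sum_jc_j\,\frac{1-(\zeta_jz_0)^n}{1-\zeta_jz}\,b_j .$$
The poles on $\mathbb T$ cancel and $F(\infty)=0$, so $F\in\mathcal K$. At the $n$ points where $z^n=z_0^n$, we have $F=B\hat f$. Thus $F(z_0)=\hat f(z_0)$, and the discrete Parseval identity gives
$$\frac1n\sum_{z^n=z_0^n}\|F(z)\|^2\le\|f\|^2 .$$
By Lemma 5, this Riemann sum differs from $\|F\|_2^2$ by at most
$$\frac{4\pi}n\|F\|_2\|F'\|_2\le\frac{16\pi\lambda}n\|F\|_2^2\le\frac12\|F\|_2^2 .$$
The linear map $f\mapsto F$ therefore has norm at most $\sqrt2$.

Evaluation at $z_0$ has squared Hilbert–Schmidt norm $G_V(x_0)$ on $V$, and $U(z_0)$ on $\mathcal K$. The first evaluation factors through the second. Hence $G_V(x_0)\le2U(z_0)$, which proves (6).

*Step 4: the distribution of $G_V$.* Let $\varrho\ge1$. Dilating the components of $O_1$ gives $|O_\varrho|\le\varrho|O_1|\le C\varrho N/n$. Since $p_t(x)\le t/(4|x|^2)$, the integral of $u$ outside $O_\varrho$ is at most $N/(2\varrho)$. By (6) and Markov's inequality,
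$$|\{G_V>g\}|\le\frac{C\varrho N}n+\frac{4N}{\varrho g}.$$
Take $\varrho=\sqrt{n/g}$. ∎

## Appendix B: Proof of Lemma 2

Put $h=\kappa_0k/n$. We choose $\kappa_0\le1/4$ small, and then $K$ large. In particular, the nodes $\tau_j=e^{ij/(Kn)}$ lie within $h/8$ of $1$. For $|\tau|<1$, put
$$\rho=\Big|\frac{\tau-\tau_0}{1-\bar\tau_0\tau}\Big|,\qquad\Delta(\tau)=\frac{1+\rho}{1-\rho}.$$
For a tensor $Y$, write $F=Y\circ\gamma$ and define the seminorm
$$\|Y\|_*=\max\Big\{\sup_{|\tau|<1}\frac{|F(\tau)|}{(2\Delta(\tau))^R},\ \ 2^{-k}\sup_{|\tau-1|\le h}|F(\tau)|\Big\}.$$

*Step 1: bounds for modes and for noise.* We claim that
$$\|A_a\|_*\le\prod_r|1-a_rz_r|^{-1},\qquad\|Y\|_*\le\|Y\|\prod_r(1-|z_r|)^{-1/2}. \tag{7}$$

For $|v|\le1$, the function $1-v\gamma_r$ has positive real part in the disc. The Schwarz–Pick lemma gives
$$|1-vz_r|\le\Delta(\tau)\,|1-v\gamma_r(\tau)| .$$
A suitable unimodular $v$ then gives $1-|z_r|\le\Delta(\tau)(1-|\gamma_r(\tau)|)$. Combine these inequalities with
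$$|A_a(\gamma)|\le\prod_r\frac2{|1-a_r\gamma_r|},\qquad|Y(\gamma)|\le\|Y\|\prod_r(1-|\gamma_r|)^{-1/2}.$$
This bounds the first supremum as (7) requires.

Now let $|\tau-1|\le h$. We have $|1-\tau_0|\le2/p\le2k^2/n$. Also $|\psi(\tau')-1|\le C|\tau'-1|$ on the unit disc and for $|\tau'-1|\le1/2$. Hence
$$n|\gamma_r(\tau)-z_r|\le Ck^2,\qquad n(1-|z_r|)\le Ck^2,\qquad\max(1,|\gamma_r(\tau)|)^n\le e^{C\kappa_0k}.$$
For a general $Y$, apply Cauchy–Schwarz. For a mode, use the identity
$$(1-a_rz_r)\sum_{m<n}(a_r\gamma_r)^m=1-(a_r\gamma_r)^n+a_r(\gamma_r-z_r)\sum_{m<n}(a_r\gamma_r)^m .$$
In both cases, $|F(\tau)|$ is at most $(Ck^2e^{C\kappa_0k})^R$ times the corresponding right-hand side of (7). For small $\kappa_0$ and large $K$, this factor is at most $2^k$. This proves (7).

*Step 2: tensors that vanish at the nodes.* Suppose that $\|Y\|_*\le1$ and $F(\tau_j)=0$ for $j=1,\dots,k$. Apply the maximum principle to $F/\prod_j(\tau-\tau_j)$ on $|\tau-1|\le h$. This gives
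$$|F(\tau)|\le2^k(2/7)^k\le e^{-k/2}\qquad\text{for }|\tau-1|\le h/8. \tag{8}$$

Use the coordinate $\xi=(1+\tau)/(1-\tau)$, in which $\tau_0$ corresponds to a point $\xi_0$ with real part $p$. The half-plane $\operatorname{Re}\xi>p/2$ corresponds to a disc tangent to $\mathbb T$ at $1$, and $F$ is analytic on the closure of that disc. Harmonic measure from $\xi_0$ is the law of
$$\xi=\tfrac p2+i\big(\operatorname{Im}\xi_0+\tfrac p2X\big),$$
where $X$ is a standard Cauchy variable. On this line,
$$\Delta\le\frac{|\xi+\bar\xi_0|^2}{\operatorname{Re}\xi\,\operatorname{Re}\xi_0}=\frac{9+X^2}2 .$$

Since $|1-\tau|=2/|1+\xi|$, the bound (8) applies whenever $|\operatorname{Im}\xi|\ge16/h$. This event has probability at least
$$\Pr\{|X|\ge32/(ph)\}\gtrsim\min(1,ph).$$
By subharmonicity,
$$\log|F(\tau_0)|\le R\,\mathbb E\log(9+X^2)-\frac{\min(k,kph)}C\le C-\frac{\kappa_0K}C .$$
Thus $|Y(z)|\le1/4$ when $K$ is large.

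*Step 3: duality.* By Step 2, the functional $Y\mapsto Y(z)$ is bounded by $\frac14\|Y\|_*$ on the tensors that vanish at the nodes. By the Hahn–Banach theorem, this restriction extends to a functional $e$ with the same bound on all tensors. The functional
$$\Lambda(Y)=Y(z)-e(Y)$$
vanishes whenever all the $Y(\gamma(\tau_j))$ vanish. It is therefore a probe.

By (7), $\Lambda(A_a)\prod_r(1-a_rz_r)$ is within $1/4$ of $\prod_r(1-(a_rz_r)^n)$. This last product is within $1/4$ of $1$, because $|z_r|^n\le e^{-K}$. That proves the first part of (3). The second part follows from (7) and the Cauchy–Schwarz bound on $|Y(z)|$. ∎
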